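# Skeleton Clustering in High Dimensions: The Voronoi Density Is an Inverse Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Skeleton clustering joins $k$-means centers by edges and weights each edge by a surrogate for the density. We ask what these surrogates measure in high dimensions. For a fixed signal padded with $d\gg\log^2k$ Gaussian noise variables, and for any nearly optimal $k$-means knots, we find the limits of the Voronoi density and the Face density on all but a vanishing fraction of the edges. The two weights become proportional. When the noise is isotropic, their common limit is a Gaussian kernel times the smoothed *reciprocal* of the signal density, so valleys carry heavier edges than modes. The result extends to knots fitted on the sample. It shows that the reference rule $k=\sqrt n$ is exactly the scale at which individual weights stop being consistently estimated, although their sums across a cut remain consistent.

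## 1 Introduction

In density-based clustering, the clusters are the connected regions of high density, and their nesting forms the cluster tree (Hartigan, 1975; Eldridge et al., 2015). To use this idea where density estimation is infeasible, Wei and Chen (2021) proposed skeleton clustering. Their method fits many $k$-means centers, called *knots*, and joins two knots when they are the two nearest knots of some observation. It then merges knots according to edge weights. The graph goes back to Martinetz and Schulten (1994), its edge counts were used by Taşdemir and Merényi (2009), and it also underlies the recent method of Qiao et al. (2026).

The best-performing weight of Wei and Chen is the *Voronoi density*. It is the probability that two knots are the two nearest, divided by the distance between them. They prove that it can be estimated with relative error $O_p(\sqrt{k/n})$, provided that the knots are given and every edge has probability at least of order $1/k$. This leaves a question about the target: *when the knots come from $k$-means and the dimension is high, what does the Voronoi density measure?* For equally spaced knots on a line, the weight of an interior edge is the average density along it. We show that in high dimensions the dependence on the density is reversed.

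Two lines of work are related to ours. The first is quantization. Its classical asymptotics keep the dimension fixed (Graf and Luschgy, 2000), while the high-dimensional analysis of Lederman et al. (2026) concerns two centers. In rate-distortion theory, the optimal distribution of codewords solves a mixture likelihood problem (Rose, 1994), and compression at the noise level resembles posterior sampling (Donoho, 2002; Weissman and Ordentlich, 2005). Those results suggest where the knots should lie. They concern long blocks of data, however, and do not describe the second nearest codeword.

The second line of work is on Gaussian maxima. Correlations of order $o(1/\log k)$ are the classical borderline for independent-looking extremes (Berman, 1964; Mittal and Ylvisaker, 1975). Following asymptotic bounds of Kabluchko et al. (2015), Mulgund (2026) proved an exact comparison of correlated and independent maxima that resolves the weak simplex conjecture. He and Su et al. (2026) also settled the equality case. That comparison requires a common threshold. We need unequal thresholds and a description of the cases of *near* equality.

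The argument runs as follows. Minimizing the $k$-means objective amounts to maximizing the expected maximum of $k$ correlated Gaussian scores. We show that near optimality forces almost all correlations to be $o(1/\log k)$. The first few nearest knots of an observation then behave like independent draws from a posterior distribution, which determines the edge weights. No geometric regularity of the knots is assumed.

As an illustration, let the signal be a single normal variable whose variance exceeds the noise variance. In the limit, no edge across the mode is heavier than the short edges at the mode, and all other short edges are strictly heavier. The limiting weights therefore split a Gaussian in two at its mode.

*Outline.* Section 2 gives the model and the limiting kernel. Section 3 describes the population skeleton. Section 4 treats knots and weights computed from one sample. Section 5 discusses limitations and open directions. All proofs are in the appendices.

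## 2 Skeleton Framework with Noisy Dimensions

### 2.1 Data

Let $\phi_\sigma$ be the $N(0,\sigma^2I_m)$ density. We consider the following condition.

**(D)** $X=(Y,\sigma Z)\in\mathbb R^d$, where $Y\in\mathbb R^m$ has a density $q$ with finite second moment and $Z\sim N(0,I_{d-m})$ is independent of $Y$. The quantities $m,q,\sigma$ are fixed, while $k\to\infty$ and $d/\log^2k\to\infty$.

Padding with Gaussian variables is how Wei and Chen generate their high-dimensional examples. For some consequences we assume that the same noise also acts on the signal coordinates.

**(I)** $q=\phi_\sigma*G_0$ for a probability measure $G_0$ on $\mathbb R^m$.

### 2.2 Knots and Edge Weights

Write the knots as $c_j=(a_j,b_j)\in\mathbb R^m\times\mathbb R^{d-m}$. Let $\mathcal C=\{c_1,\dots,c_k\}$ and $W(\mathcal C)=\mathbb E\min_j\|X-c_j\|^2$.

**(C)** The knots are distinct and non-random, and $W(\mathcal C)\le\inf W+o(1)$.

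Let $J_1,J_2,\dots$ index the knots in order of their distance from $X$. Let $A_{j\ell}$ be the region where $\{J_1,J_2\}=\{j,\ell\}$, and let $F_{j\ell}$ be the common face of the two Voronoi cells. With $p$ the density of $X$ and $\mu_{d-1}$ surface measure, the Voronoi density and the Face density are
$$S^{VD}_{j\ell}=\frac{\mathbb P(A_{j\ell})}{\|c_j-c_\ell\|},\qquad S^{FD}_{j\ell}=\int_{F_{j\ell}}p\,d\mu_{d-1}.$$

### 2.3 The Limiting Kernel

Consider the mixture likelihood problem
$$\mathcal L=\sup_G\ \mathbb E\log(\phi_\sigma*G)(Y),\tag{1}$$
where $G$ ranges over probability measures (see Lindsay, 1983). A maximizer exists by Lemma 4. By strict concavity of the logarithm, the fitted density $f=\phi_\sigma*G$ is unique $q$-almost everywhere. Define
$$\pi_j(y)=\frac{\phi_\sigma(y-a_j)}{k\,f(y)},\qquad K(a,a')=\mathbb E\,\frac{\phi_\sigma(Y-a)\,\phi_\sigma(Y-a')}{f(Y)^2}.$$
Under (I), the unique maximizer is $G_0$ and $f=q$. Multiplying the two Gaussian densities then gives
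$$K(a,a')=\phi_{\sqrt2\sigma}(a-a')\cdot\Big(\phi_{\sigma/\sqrt2}*\frac1q\Big)\Big(\frac{a+a'}2\Big).\tag{2}$$

## 3 Asymptotic Theory of the Edge Weights

### 3.1 The Nearest Knots

**Theorem 1 (Independence of the nearest knots).** Assume (D) and (C). For every fixed $r$,
$$\sum_{j_1,\dots,j_r}\Big|\mathbb P(J_1=j_1,\dots,J_r=j_r\mid Y)-\pi_{j_1}(Y)\cdots\pi_{j_r}(Y)\Big|\to0$$
in probability.

In low dimensions, the second nearest knot is typically one of a few neighbors of the first. Theorem 1 says that here, given the signal, the two are independent. Under (I), the signal parts of the $r$ nearest knots behave like $r$ draws from the posterior distribution with prior $G_0$. This supports the suggestion of Wei and Chen that the labels of several nearest knots could quantify clustering uncertainty.

### 3.2 Voronoi and Face Density

**Theorem 2 (Limit of the edge weights).** Assume (D) and (C). There is a set $\mathcal E$ of pairs of knots, with $|\mathcal E|\sim\binom k2$ and $\sum_{\mathcal E}\mathbb P(A_{j\ell})\to1$, such that uniformly over $\mathcal E$,
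$$\|c_j-c_\ell\|\sim2\sigma\sqrt{\log k},\qquad \mathbb P(A_{j\ell})\sim\frac{2K(a_j,a_\ell)}{k^2},$$
$$S^{VD}_{j\ell}\sim\frac{K(a_j,a_\ell)}{\sigma k^2\sqrt{\log k}},\qquad S^{FD}_{j\ell}\sim2\log k\cdot S^{VD}_{j\ell}.$$
Each knot belongs either to no pair of $\mathcal E$ or to $(1-o(1))k$ of them.

Thus the skeleton is an almost complete graph with almost equal edge lengths. A typical edge has probability of order $k^{-2}$, so the lower bound of order $k^{-1}$ in condition (B1) of Wei and Chen fails in this regime.

The reciprocal in (2) has a simple explanation. We have $\int K(a,a')\,G_0(da')=1$, so the knots all have the same limiting total weight. A knot in a dense region shares this weight among more neighbors. A similar reciprocal appears when a Gaussian kernel is deliberately scaled to be doubly stochastic (Landa and Cheng, 2023).

*Remark 1.* For $m=1$ and $Y\sim N(0,s^2)$ with $s>\sigma$, formula (2) gives
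$$K(a,a')=K(0,0)\exp\Big\{\frac{(a+a')^2}{4(2s^2-\sigma^2)}-\frac{(a-a')^2}{4\sigma^2}\Big\}.$$
Hence $K(a,a')\le K(0,0)$ when $aa'\le0$, while $K(a,a)>K(0,0)$ for $a\neq0$. This is the illustration in Section 1.

### 3.3 The Dendrogram

Let $U_{j\ell}$ be the level at which single linkage on $\mathcal E$ merges the knots $j\ne\ell$. It is the maximum, over paths in $\mathcal E$ from $j$ to $\ell$, of the smallest Voronoi density on the path. For a positive function $g$, let
$$u(a,a')=\sup_{\mathcal P}\ \min_{x\in\mathcal P}\frac1{g(x)},$$
where $\mathcal P$ ranges over continuous paths from $a$ to $a'$. This is the merge height in the cluster tree of $1/g$.

**Theorem 3 (Inverted cluster tree).** Assume (D), (C) and (I). Suppose $G_0$ has a density $g$ such that $\log g$ is $L$-Lipschitz, with $L\sigma\le1$. Let $j\neq\ell$ be knots that occur in $\mathcal E$, with $a_j\to a$ and $a_\ell\to a'$. Then
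$$\limsup\left|\log\frac{(4\pi\sigma^2)^{m/2}\,\sigma k^2\sqrt{\log k}\;U_{j\ell}}{u(a,a')}\right|\le C_mL\sigma,$$
where $C_m$ depends only on $m$.

When the density varies slowly on the scale of the noise, this dendrogram therefore approximates the cluster tree of $1/g$. Its branches are the connected regions of *low* density.

*Remark 2.* Adding edges can only raise merge levels, so the lower bound on $U_{j\ell}$ also holds for the full skeleton. We prove the upper bound only on $\mathcal E$. Single linkage can be sensitive to the exceptional edges, and we control only their number and total probability.

## 4 Asymptotic Theory for Sample Knots

We now compute both the knots and the weights from independent observations $X_1,\dots,X_n$. The estimator $\hat S^{VD}_{j\ell}$ replaces $\mathbb P$ by the empirical measure $\hat P_n$.

**(S)** The knots are distinct, lie in the convex hull of the sample, and minimize $n^{-1}\sum_i\min_j\|X_i-c_j\|^2$ up to $o_p(1)$. Moreover, $kd\log n/n\to0$.

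For $k=[\sqrt n]$, conditions (D) and (S) allow $\log^2n\ll d\ll\sqrt n/\log n$.

**Theorem 4 (Sample skeleton).** Assume (D) and (S). Then Theorems 1–3 hold in probability with (S) in place of (C), where $X$ is a new observation. In addition:

(a) If $k=o(\sqrt n)$, there is $\delta_n\to0$ such that the fraction of pairs with $|\hat S^{VD}_{j\ell}/S^{VD}_{j\ell}-1|\le\delta_n$ tends to one in probability.

(b) If $n=O(k^2)$ and (I) holds with $G_0$ having a density, this fraction tends to zero in probability for every $\delta_n\to0$.

(c) Assume (I), and let $\Omega\subset\mathbb R^m$ be a Borel set with $G_0(\partial\Omega)=0$. Put $\eta(y)=q(y)^{-1}\int_\Omega\phi_\sigma(y-a)\,G_0(da)$. Then, in probability,
$$\sum_{a_j\in\Omega,\ a_\ell\notin\Omega}\hat P_n(A_{j\ell})\to2\,\mathbb E\big[\eta(Y)(1-\eta(Y))\big].$$

Parts (a) and (b) place the reference rule exactly at the threshold. With $k=\sqrt n$, a typical edge has a bounded expected count.

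Part (c) holds on both sides of the threshold. Its limit is the asymptotic nearest-neighbor risk (Cover and Hart, 1967) for deciding whether the latent point lies in $\Omega$. This risk is small when $\Omega$ is well separated from its complement. So the total count across a cut does measure separation, even though individual weights are inverted.

## 5 Conclusion

We have identified what the Voronoi density and the Face density measure when a fixed signal is surrounded by many noise variables. Both converge to one explicit kernel, which under isotropic noise varies as the reciprocal of the density. In this regime the theory favors segmenting the skeleton by total cut weights rather than by individual edges.

Several questions remain. Our knots are near-global minimizers, and arbitrary local minima are not covered. We give no rates, and we do not treat the third weight of Wei and Chen, the Tube density. Their highest-dimensional simulations have $kd>n$ and fall outside (S), so our results do not conflict with the good performance they report. It would be useful to know at which finite $k$ the inversion begins.

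# Appendices

By scaling we take $\sigma=1$, except in Appendix E, and write $\phi=\phi_1$. Let $\varphi$ and $\bar\Phi$ be the univariate standard normal density and tail. Define $t$ by $k\bar\Phi(t)=1$, so that $t^2\sim2\log k$ and $\varphi(t)/t\sim1/k$.

## A Two Lemmas on Gaussian Exceedances

For each $k$, let $u_j$ be finitely many unit vectors in a Euclidean space of any dimension. Let $\tau_j$ be thresholds such that $\min_j\tau_j\to\infty$ and $\lambda=\sum_j\bar\Phi(\tau_j)$ stays bounded. Write $Z=B_1$ for a standard Brownian motion $B$, and put
$$N=\#\{j:\langle Z,u_j\rangle>\tau_j\},\qquad N_\theta=\mathbb E[N\mid B_\theta].$$
Then $N_\theta$ is a martingale with mean $\lambda$.

**Lemma 1.** $\mathbb P(N=0)\ge\mathbb Ee^{-N_{1/2}}-o(1)\ge e^{-\lambda}-o(1)$.

*Proof.* Let $\xi_j^\theta=\langle B_\theta,u_j\rangle+\sqrt{1-\theta}\,\xi'_j$ with independent standard normals $\xi'_j$. Put $P(\theta)=\mathbb P(\xi_j^\theta\le\tau_j\text{ for all }j)$. This function is continuous, and $P(1)=\mathbb P(N=0)$.

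Let $\rho_{j\ell}=\langle u_j,u_\ell\rangle$, and let $\varphi_2(\cdot,\cdot;\rho)$ be the standard bivariate normal density. For $\theta<1$, the identity of Plackett (1954) reads
$$P'(\theta)=\sum_{j<\ell}\rho_{j\ell}\,\varphi_2(\tau_j,\tau_\ell;\theta\rho_{j\ell})\,\mathbb P(\xi^\theta_i\le\tau_i\text{ for }i\ne j,\ell\mid\xi^\theta_j=\tau_j,\ \xi^\theta_\ell=\tau_\ell).$$
For $\rho<0$, $\theta\ge1/2$ and thresholds at least $1$,
$$|\rho|\,\varphi_2(\tau_j,\tau_\ell;\theta\rho)\le\frac{\varphi(\tau_j)\varphi(\tau_\ell)}{\sqrt{1-\theta}}\,|\rho|e^{-|\rho|\tau_j\tau_\ell/2}\le\frac{4\bar\Phi(\tau_j)\bar\Phi(\tau_\ell)}{\sqrt{1-\theta}}.$$
Here we used $xe^{-x/2}\le1$ and $\varphi(\tau)/\tau\le2\bar\Phi(\tau)$. Integrating gives $P(1)\ge P(\theta)-4\lambda^2\sqrt{1-\theta}$.

Fix $\theta\in(1/2,1)$. Given $B_\theta$, the events $\{\xi_j^\theta>\tau_j\}$ are independent, and their probabilities $p_j$ sum to $N_\theta$. Hence
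$$P(\theta)=\mathbb E\prod_j(1-p_j)\ge\mathbb Ee^{-N_\theta}-\sum_j\mathbb Ep_j^2.$$
Now $\mathbb Ep_j^2$ is the probability that two standard normals with correlation $\theta$ both exceed $\tau_j$. It is at most $\bar\Phi(\tau_j\sqrt{2/(1+\theta)})=o(\bar\Phi(\tau_j))$, uniformly in $j$. By Jensen's inequality, $\mathbb Ee^{-N_\theta}\ge\mathbb Ee^{-N_{1/2}}\ge e^{-\lambda}$. Let $k\to\infty$ and then $\theta\to1$. ∎

The next lemma describes near equality. Its proof borrows an idea of Shamov (2016): a random shift that is hard to detect has a Hilbert–Schmidt covariance after reweighting.

**Lemma 2.** Suppose also that $\tau_j/t\to1$ uniformly, that $\lambda\to\lambda_0>0$, and that $\mathbb P(N=0)\to e^{-\lambda_0}$. Let $I,I'$ be independent indices, each equal to $j$ with probability $\bar\Phi(\tau_j)/\lambda$. Then $t^2\langle u_I,u_{I'}\rangle\to0$ in probability.

*Proof.* **An undetectable shift.** By Lemma 1,
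$$\mathbb E\big[e^{-N_{1/2}}-e^{-\lambda}+e^{-\lambda}(N_{1/2}-\lambda)\big]\to0.$$
The integrand is at least a constant times $\min(|N_{1/2}-\lambda|,|N_{1/2}-\lambda|^2)$. Therefore $N_{1/2}/\lambda\to1$ in $L^1$.

This ratio is the likelihood ratio of $\sqrt2B_{1/2}$ in the experiment that draws $I$ and then conditions on $\langle Z,u_I\rangle>\tau_I$. Write $\sqrt2B_{1/2}=(Z+\tilde Z)/\sqrt2$, where $\tilde Z$ is a standard Gaussian independent of $Z$. The conditioning only replaces $\langle Z,u_I\rangle$ by a value $t(1+o_p(1))$.

So in this experiment $\sqrt2B_{1/2}$ has the law of $Z_0+\beta tu_I$, where $Z_0$ is a standard Gaussian independent of $I$ and $\beta\to1/\sqrt2$ in probability. We have shown that this law is within $o(1)$ of the law of $Z_0$ in total variation.

**Quadratic tests.** Take any sequence of matrices $Q\succeq0$ with Frobenius norm $1$. We claim that $V=t^2u_I^\top Qu_I\to0$ in probability.

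Let $H(z)=z^\top Qz-\operatorname{tr}Q$. Diagonalizing $Q$ gives $\mathbb Ee^{-H(Z_0)}\ge1$, $\mathbb Ee^{-2H(Z_0)}\le e^4$, and
$$\mathbb Ee^{-H(Z_0+v)}=e^{-v^\top Q(\mathrm{Id}+2Q)^{-1}v}\,\mathbb Ee^{-H(Z_0)}\le e^{-v^\top Qv/3}\,\mathbb Ee^{-H(Z_0)}.$$
Moreover, $H(Z_0+\beta tu_I)=H(Z_0)+2\beta\sqrt V\omega+\beta^2V$, where $\mathbb E\omega^2\le1$ and $H(Z_0)$ is tight. The map $\beta\mapsto\exp(-2\beta\sqrt V\omega-\beta^2V)$ is Lipschitz on $[1/2,1]$, uniformly over $V\ge0$ and bounded $\omega$. So replacing $\beta$ by $1/\sqrt2$ changes $e^{-H}$ by $o_p(1)$. For each fixed $\kappa>0$, the total variation bound now gives
$$\mathbb Ee^{-H(Z_0)}-\frac{e^4}\kappa\le\mathbb E\min(e^{-H(Z_0)},\kappa)\le\mathbb Ee^{-V/6}\,\mathbb Ee^{-H(Z_0)}+o(1).$$
Thus $\mathbb Ee^{-V/6}\to1$, which proves the claim. Since the sequence was arbitrary, there is $\epsilon=\epsilon_k\to0$ such that $\mathbb P(V>\epsilon)\le\epsilon$ for all such $Q$.

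**Reweighting.** Consider weights $w_j\in[0,1]$ with $\mathbb Ew_I\ge1-\epsilon$, and put $\Sigma_w=t^2\,\mathbb E[w_Iu_Iu_I^\top]$. Let $w^*$ minimize $\|\Sigma_w\|_F$ over this compact convex set.

If $\Sigma_{w^*}\ne0$, take $Q=\Sigma_{w^*}/\|\Sigma_{w^*}\|_F$. By minimality, $\|\Sigma_{w^*}\|_F\le\operatorname{tr}(Q\Sigma_w)$ for every feasible $w$. The choice $w_j=\mathbf 1\{t^2u_j^\top Qu_j\le\epsilon\}$ is feasible, so $\|\Sigma_{w^*}\|_F\le\epsilon$. In either case,
$$\mathbb E\big[w^*_Iw^*_{I'}\,t^4\langle u_I,u_{I'}\rangle^2\big]=\|\Sigma_{w^*}\|_F^2\le\epsilon^2.$$
Since $w_I^*\to1$ in probability, the lemma follows. ∎

## B Geometry of Nearly Optimal Knots

Define the scores
$$\zeta_j=\log\phi(Y-a_j)+\langle Z,b_j\rangle-\tfrac12\|b_j\|^2-\tfrac12t^2,\qquad M=\max_j\zeta_j.$$
Then $\|X-c_j\|^2=\|Z\|^2-t^2-m\log2\pi-2\zeta_j$. Nearer knots have higher scores, and minimizing $W$ means maximizing $\mathbb EM$.

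For $b_j\neq0$, put $t_j^2=t^2+2s-2\log\phi(y-a_j)$ and $w_j=(t_j^2-\|b_j\|^2)/(2\|b_j\|)$. Given $Y=y$, we have $\zeta_j>s$ exactly when
$$\langle Z,u_j\rangle>\tau_j,\qquad\text{where }u_j=b_j/\|b_j\|\text{ and }\tau_j=\sqrt{t_j^2+w_j^2}.$$
Since $\bar\Phi(\tau)\le\varphi(\tau)/\tau$, uniformly over all knots, all $y$, and $s$ bounded below,
$$\mathbb P(\zeta_j>s\mid Y=y)\le(1+o(1))\,k^{-1}e^{-s}\phi(y-a_j)\,e^{-w_j^2/2}.\tag{3}$$
If $b_j=0$, the left side is zero for large $k$. In particular, $\mathbb P(M>s\mid Y=y)\le Ce^{-s}$ for $s\ge0$, for every set of knots.

Now fix $y$ and let $s$ be bounded. If $\|a_j\|\le t^{1/4}$, then $t_j=t+o(1)$, so $|w_j|\ge\frac12\big|\|b_j\|-t\big|-o(1)$. If also $\|b_j\|=t+o(1)$, then $w_j=o(1)$ and, uniformly,
$$\text{the conditional tail and density of }\zeta_j\text{ at }s\text{ are both }(1+o(1))\,k^{-1}e^{-s}\phi(y-a_j).\tag{4}$$

Let $\Gamma_1>\Gamma_2>\cdots$ be the points of a Poisson process with intensity $e^{-s}ds$, independent of $Y$. Then $\Gamma_1$ is standard Gumbel, with mean Euler's constant $\gamma$.

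**Lemma 3.** Under (D), $\sup_{\mathcal C}\mathbb EM\ge\gamma+\mathcal L-o(1)$.

*Proof.* Finitely supported measures approach the supremum in (1). To see this, mix any $G$ with a small atom at $0$ and use dominated convergence. Fix a finitely supported $G$, and choose the $a_j$ in its support with empirical distribution converging to $G$.

Let $D=d-m$ and $b_j=tZ_j/\sqrt D$, with independent $Z_j\sim N(0,I_D)$. The variables $\xi_j=\langle Z_j,Z/\|Z\|\rangle$ are independent standard normals, independent of $X$. Let $J$ maximize $\log\phi(Y-a_j)+t(\xi_j-t)$, and call the maximum $M'$. We have
$$\mathbb E\|Z\|=\sqrt D\,(1-O(1/D)),\qquad\mathbb E\|Z_J\|^2=D-1+\mathbb E\xi_J^2,\qquad\mathbb E\xi_J^2=O(t^2).$$
Therefore $\mathbb EM\ge\mathbb E\zeta_J=\mathbb EM'+O(t^4/D)$, and the error vanishes by (D).

By independence of the $\xi_j$, $M'$ converges in law to $\Gamma_1+\log(\phi*G)(Y)$. It is uniformly integrable, because the moments of $t(\max_j\xi_j-t)$ converge (Pickands, 1968) and $\mathbb E\|Y\|^2<\infty$. So $\mathbb EM'\to\gamma+\mathbb E\log(\phi*G)(Y)$. Some realization of the knots does at least as well as the average. ∎

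Hence (C) implies the following condition, which is all that we use to prove Theorems 1–3.

**(C′)** The knots are distinct, and $\liminf\mathbb E\max(M,-T)\ge\gamma+\mathcal L$ for every $T>0$.

**Lemma 4.** Assume (D) and (C′). Every subsequence has a further subsequence along which the following hold.

(i) $k^{-1}\sum_j\delta_{a_j}$ converges weakly to a maximizer $G$ of (1).

(ii) For $q$-almost every $y$, the law of $M$ given $Y=y$ converges to that of $\Gamma_1+\log f(y)$.

(iii) There are $\epsilon_k\to0$ and a set $\mathcal R$ of at least $(1-\epsilon_k)k$ knots such that every $j\in\mathcal R$ satisfies $\|a_j\|\le t^{1/4}$ and $\big|\|b_j\|-t\big|\le\epsilon_k$. Moreover, for every $j\in\mathcal R$ the set
$$O_j=\{\ell\in\mathcal R:|\langle b_j,b_\ell\rangle|\le\epsilon_k\}$$
has at least $(1-\epsilon_k)k$ elements.

*Proof.* Pass to a subsequence along which the empirical measure of the points $(a_j,(\|b_j\|-t)/2)$ converges vaguely to a subprobability measure $\tilde G$. Put
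$$\tilde f(y)=\int\phi(y-a)e^{-x^2/2}\,\tilde G(da,dx),\qquad\alpha=\int e^{-x^2/2}\,\tilde G(da,dx)\le1.$$
Then $\mathbb E\log\tilde f(Y)\le\mathcal L+\log\alpha$.

Let $F_k(s\mid y)$ be the conditional distribution function of $M$, and let $F(s\mid y)=\exp(-e^{-s}\tilde f(y))$. By (3) and the lower bound on $|w_j|$, the conditional expected number of scores above $s$ is at most $e^{-s}\tilde f(y)+o(1)$. Lemma 1 then gives $(F-F_k)_+\to0$ pointwise. This function is dominated by $\min(1,Ce^{-s})$. Writing expectations as integrals of tails and using (C′), we obtain
$$\limsup\int_{-T}^\infty\mathbb E\big|F_k(s\mid Y)-F(s\mid Y)\big|\,ds\le\mathbb E\max\big(\Gamma_1+\log\tilde f(Y),-T\big)-\gamma-\mathcal L.$$

The left side is nonnegative and nondecreasing in $T$. The right side decreases to $\mathbb E\log\tilde f(Y)-\mathcal L\le\log\alpha\le0$. So the left side is zero, $\alpha=1$, and $\tilde G=G\otimes\delta_0$ for a maximizer $G$. This proves (i). Passing to an almost everywhere convergent subsequence proves (ii).

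It also shows that all but $o(k)$ knots satisfy the two norm conditions in (iii). Fix $y$ as in (ii), and consider the exceedances of these knots above $s=0$. By (3), (4) and (ii), Lemma 2 applies with $\lambda_0=f(y)$. Its sampling weights are at least a constant times $1/k$ when $a_j$ lies in a fixed compact set. By tightness, $\langle b_j,b_\ell\rangle=o(1)$ for all but $o(k^2)$ pairs. Discarding the $o(k)$ knots that lie in too many exceptional pairs gives (iii). ∎

It suffices to prove Theorems 1 and 2 along such a subsequence. We call the knots of $\mathcal R$ *regular*, and we call two regular knots *orthogonal* if $\ell\in O_j$. Note that $j\notin O_j$.

## C Proof of Theorem 1

Condition throughout on $Y=y$, where $y$ satisfies Lemma 4(ii). Since $X$ has a density, we may also assume that ties have conditional probability zero. Subtract $\log f(y)$ from all scores, and let $M_1>M_2>\cdots$ be the ordered scores. Appendix B gives three facts:

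- $M_1$ converges in law to $\Gamma_1$.
- A regular score has density $(1+o(1))\pi_je^{-s}$ on compact sets. Also $\sum_j\pi_j\to1$ and $\sum_{j\notin\mathcal R}\pi_j\to0$.
- For any set of $o(k)$ knots, the probability that one of them scores above a fixed level tends to zero.

**Conditioning on one score.** For $j\in\mathcal R$, let $J_i^j$ and $M_i^j$ be the label and score of the $i$th best knot in $O_j$. Let $\mathbb E^{j,s}$ denote expectation given $\zeta_j=s$. This conditioning is realized by replacing $Z$ with $Z+(\tau_j-\langle Z,u_j\rangle)u_j$, where $\tau_j\sim t$. With probability tending to one, this changes every score in $O_j$ by at most $2\epsilon_k$.

Together with the third fact, this gives the following, uniformly in $j\in\mathcal R$ and bounded $s$.

> (∗) If $M_r$ is tight, the conditioned $(M^j_1,\dots,M^j_r)$ equals the unconditioned $(M_1,\dots,M_r)$ up to $o_p(1)$. If also $(M_1,\dots,M_{r+1})$ converges in law to a vector with distinct entries, the corresponding labels agree with probability tending to one.

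**The scores.** We prove by induction on $r$ that $(M_1,\dots,M_r)$ converges in law to $(\Gamma_1,\dots,\Gamma_r)$, and that $J_1,\dots,J_r$ are regular and pairwise orthogonal with probability tending to one. The case $r=1$ follows from the facts above.

Assume the statement for $r$. Fix $T$ and let
$$\mathcal N_r=\{j\in\mathcal R:|\zeta_j|\le T,\ \zeta_j>M_r^j\}.$$
By (∗) and the Mecke formula for the Poisson process,
$$\mathbb E|\mathcal N_r|\to\int_{-T}^Te^{-s}\,\mathbb P(\Gamma_r<s)\,ds=\sum_{i\le r}\mathbb P(|\Gamma_i|\le T).$$
Every regular $J_i$ with $i\le r$ and $|M_i|\le T$ belongs to $\mathcal N_r$. These knots already account for the whole limit, so
$$\mathbb E\big|\mathcal N_r\setminus\{J_1,\dots,J_r\}\big|\to0.\tag{5}$$
The case $r=1$ of (5) shows that, for any uniformly bounded random variables $\Psi_j$,
$$\mathbb E\big[\Psi_{J_1};\,|M_1|\le T\big]=\sum_{j\in\mathcal R}\pi_j\int_{-T}^Te^{-s}\,\mathbb E^{j,s}\big[\Psi_j;\,M_1^j<s\big]\,ds+o(1).\tag{6}$$

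We have $M_1\ge M_{r+1}\ge M_r^{J_1}$. Applying (6) and (∗) to $\Psi_j=\mathbf 1\{M_r^j<-T'\}$, with $T'$ large, shows that $M_{r+1}$ is tight. Hence $J_{r+1}$ is regular with probability tending to one.

By (5), with $T$ arbitrarily large, the set $O_{J_{r+1}}$ contains $r$ knots that score above $J_{r+1}$, with probability tending to one. These must be $J_1,\dots,J_r$, which proves the orthogonality.

Consequently $J_{i+1}=J_i^{J_1}$ for all $i\le r$, with probability tending to one. Let $\psi$ be bounded and almost everywhere continuous. Then (6), (∗) and $T\to\infty$ give
$$\mathbb E\psi(M_1,\dots,M_{r+1})\to\int e^{-s}\,\mathbb E\big[\psi(s,\Gamma_1,\dots,\Gamma_r);\Gamma_1<s\big]ds=\mathbb E\psi(\Gamma_1,\dots,\Gamma_{r+1}).$$
This completes the induction.

**The labels.** We claim that, uniformly over functions $\chi:\{1,\dots,k\}^r\to[-1,1]$,
$$\mathbb E\big[\chi(J_1,\dots,J_r)\,\psi(M_1,\dots,M_r)\big]=\Big(\sum\chi(j_1,\dots,j_r)\,\pi_{j_1}\cdots\pi_{j_r}\Big)\mathbb E\psi(\Gamma_1,\dots,\Gamma_r)+o(1).\tag{7}$$
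For $r=1$, this follows from (6) with $\Psi_j=\chi(j)\psi(\zeta_j)$. To pass from $r$ to $r+1$, use (6) with
$$\Psi_j=\chi(j,J_1^j,\dots,J_r^j)\,\psi(\zeta_j,M_1^j,\dots,M_r^j).$$
Both parts of (∗) now apply. For almost every $s$, the inner expectation is therefore given by (7) for $r$, with the functions $\chi(j,\cdot)$ and $x\mapsto\psi(s,x)\mathbf 1\{x_1<s\}$, uniformly in $j$. Dominated convergence in $s$, followed by $T\to\infty$, gives (7) for $r+1$. Taking $\psi=1$ proves Theorem 1. ∎

## D Proof of Theorem 2

**The kernel.** Perturbing $G$ toward a point mass in (1) gives $\mathbb E[\phi(Y-a)/f(Y)]\le1$ for every $a$. So $q/f$ has uniformly bounded integral over unit balls. Also $f(y)\ge c\exp(-(\|y\|+R_0)^2/2)$ for some constants $c,R_0>0$. Together these give
$$\mathbb E\sup_{\|a\|\le R}\frac{\phi(Y-a)^2}{f(Y)^2}<\infty\quad\text{for every }R.\tag{8}$$
Thus $K$ is finite, positive and continuous. By definition, $\iint K\,dG\,dG=1$.

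**The faces.** Given $Y=y$, the set of $z$ for which no other knot scores above $\min(\zeta_j,\zeta_\ell)$ is closed and convex. For $b_j\ne b_\ell$, let $h_{j\ell}(x\mid y)$ be the Gaussian surface measure of its section $\{\zeta_j-\zeta_\ell=x\}$, divided by $\|b_j-b_\ell\|$. This is the conditional density of $\zeta_j-\zeta_\ell$ restricted to the event $A_{j\ell}$. It is log-concave in $x$, since marginals of log-concave functions are log-concave (Prékopa, 1973). Slicing $F_{j\ell}$ according to $y$ gives
$$S^{FD}_{j\ell}=\|c_j-c_\ell\|\ \mathbb E\,h_{j\ell}(0\mid Y).\tag{9}$$

Let $\mathcal O$ be the set of unordered orthogonal pairs. Uniformly on $\mathcal O$,
$$\|c_j-c_\ell\|^2\sim\|b_j-b_\ell\|^2\sim2t^2\sim4\log k.\tag{10}$$
Let $v_{j\ell}(y)$ stand for either $\mathbb P(A_{j\ell}\mid Y=y)$ or $2h_{j\ell}(0\mid y)$. We show that in both cases
$$\sum_{\mathcal O}\big(2\pi_j(y)\pi_\ell(y)-v_{j\ell}(y)\big)_+\to0\ \text{ for }q\text{-almost every }y,\qquad\sum_{\mathcal O}\mathbb Ev_{j\ell}(Y)\le1+o(1).\tag{11}$$

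**Lower bound.** The gap $\Gamma_1-\Gamma_2$ is standard exponential. So (7) gives, for each $x\in(0,\infty]$,
$$\sum_{j\ne\ell}\Big|\mathbb P(J_1=j,\,J_2=\ell,\,M_1-M_2\le x\mid Y=y)-(1-e^{-x})\pi_j\pi_\ell\Big|\to0.$$
The case $x=\infty$ proves the first part of (11) for the probabilities. By log-concavity, $h_{j\ell}(0\mid y)$ is at least the smaller of its averages over $[0,x]$ and $[-x,0]$. Both averages equal $\pi_j\pi_\ell(1-e^{-x})/x$, up to errors whose sum tends to zero. Letting $x\to0$ after $k\to\infty$ proves the first part of (11) for the faces.

**Upper bound.** The second part of (11) is immediate for the probabilities. For the faces, Gaussian integration by parts in $z$ over each Voronoi cell gives
$$\sum_{j<\ell:\ b_j\ne b_\ell}\|b_j-b_\ell\|^2\,\mathbb Eh_{j\ell}(0\mid Y)=\mathbb E\langle Z,b_{J_1}\rangle.$$
By (10), it suffices to bound the right side by $(1+o(1))t^2$.

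Let $\xi^*=\max_j|\langle Z,u_j\rangle|$. A union bound gives $\mathbb E\xi^{*2}\le2\log(2k)+2\sim t^2$. With the unshifted scores of Appendix B,
$$(\|b_{J_1}\|-\xi^*)^2\le\xi^{*2}-t^2-2M.$$
The negative part of $M/t^2$ tends to zero in probability. It is uniformly integrable, because $M\ge\zeta_j$ for a regular knot $j$. Hence $\mathbb E(\|b_{J_1}\|-\xi^*)^2=o(t^2)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\langle Z,b_{J_1}\rangle\le\mathbb E\big[\xi^*\|b_{J_1}\|\big]\le(1+o(1))t^2.$$
This proves (11).

**Individual edges.** Let $\mathcal O_R$ consist of the orthogonal pairs with $\|a_j\|,\|a_\ell\|<R$. Put $\Delta_{j\ell}=\mathbb Ev_{j\ell}(Y)-2K(a_j,a_\ell)/k^2$. Since $K(a_j,a_\ell)=k^2\,\mathbb E[\pi_j\pi_\ell]$, (8), (11) and dominated convergence give $\sum_{\mathcal O_R}(\Delta_{j\ell})_-\to0$. With the second part of (11), it follows that
$$\limsup\sum_{\mathcal O_R}|\Delta_{j\ell}|\le1-\iint_{\|a\|,\|a'\|<R}K\,dG\,dG.$$
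The left side is nondecreasing in $R$, and the right side tends to zero. Therefore
$$\sum_{\mathcal O_R}|\Delta_{j\ell}|\to0\quad\text{for every }R.\tag{12}$$

The kernel is bounded below on compact sets, and the $a_j$ are tight. So both versions of $\mathbb Ev_{j\ell}(Y)$ are uniformly asymptotic to $2K(a_j,a_\ell)/k^2$ on a subset of $\mathcal O$ that omits only $o(k^2)$ pairs. Remove the $o(k)$ knots that lie in too many omitted pairs, and call the remaining set $\mathcal E$. Equations (9) and (10) give the stated asymptotics.

Finally, (12) shows that $\liminf\sum_{\mathcal E}\mathbb P(A_{j\ell})$ is at least the truncated double integral above, for every $R$. Hence this sum tends to one. ∎

## E Proof of Theorem 3

Since $\log g$ is $L$-Lipschitz and $L\sigma\le1$, we have $q=g\,e^{O(L\sigma)}$ and $\phi_{\sigma/\sqrt2}*(1/q)=g^{-1}e^{O(L\sigma)}$. The constants depend only on $m$. By Theorem 2 and (2), the normalized weight of an edge of $\mathcal E$ with signal parts $x,x'$ is
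$$\frac1{g((x+x')/2)}\exp\Big\{-\frac{\|x-x'\|^2}{4\sigma^2}+O(L\sigma)+o(1)\Big\}.\tag{13}$$

For every $\rho\ge0$ we have $L\rho/2-\rho^2/(4\sigma^2)\le L^2\sigma^2/4$. So (13) is at most $e^{O(L\sigma)+o(1)}$ times the minimum of $1/g$ on the segment $[x,x']$. A path in $\mathcal E$ defines a polygonal path in $\mathbb R^m$, and $u$ is continuous. This proves the upper bound.

For the lower bound, fix a path $\mathcal P$ from $a$ to $a'$. Choose finitely many points along it, including its ends, with consecutive distances at most $\delta$. By Lemma 4(i), the $\delta$-ball around each point contains a positive fraction of the signal parts of the knots. Every knot occurring in $\mathcal E$ is joined to all but $o(k)$ knots. We can therefore successively pick one knot in each ball to form a path in $\mathcal E$ from $j$ to $\ell$. Apply (13), let $\delta\to0$, and optimize over $\mathcal P$. ∎

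## F Proof of Theorem 4

**Near optimality.** Write $M_{\mathcal C}$ to show the dependence on the knots, and fix $T$. By (3), the variables $\max(M_{\mathcal C},-T)$ are sub-exponential, uniformly in $\mathcal C$. With probability tending to one, all observations, and hence all knots, lie in the ball of radius $n$.

The knot sets in this ball have a net with at most $(3n^3)^{kd}$ elements that approximates each knot within $n^{-2}$. Passing to the net changes $M_{\mathcal C}(x)$ by at most $n^{-2}(\|x\|+n)$. Since $kd\log n=o(n)$, Bernstein's inequality and a union bound give
$$\sup_{\mathcal C}\big|(\hat P_n-\mathbb P)\max(M_{\mathcal C},-T)\big|\to0\tag{14}$$
in probability, where the supremum is over knot sets in the ball.

Let $\mathcal C^\circ$ be non-random knots satisfying (C). By Lemma 4, $M_{\mathcal C^\circ}$ converges in law to $\Gamma_1+\log f(Y)$. Its positive part is uniformly integrable, and its mean is at least $\gamma+\mathcal L-o(1)$. So $M_{\mathcal C^\circ}$ is itself uniformly integrable, and $\hat P_nM_{\mathcal C^\circ}\to\gamma+\mathcal L$ in probability. For the sample knots $\hat{\mathcal C}$, condition (S) gives
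$$\hat P_n\max(M_{\hat{\mathcal C}},-T)\ge\hat P_nM_{\mathcal C^\circ}-o_p(1)=\gamma+\mathcal L-o_p(1).$$
By (14), every subsequence has a further subsequence along which (C′) holds almost surely. Theorems 1–3 apply along it, which proves the first assertion.

**Uniform estimation.** On $n$ given points, membership in all the regions $A_{j\ell}$ is determined by the signs of at most $nk^2$ linear forms in $(c_j,\|c_j\|^2)_{j\le k}\in\mathbb R^{k(d+1)}$. There are at most $(2nk^2+1)^{k(d+1)}$ sign patterns. For any family $\mathcal H$ of sets of pairs, the inequality of Vapnik and Chervonenkis (1971) therefore gives
$$\sup_{\mathcal C}\ \max_{H\in\mathcal H}\Big|\sum_{H}(\hat P_n-\mathbb P)(A_{j\ell})\Big|=O_p\left(\sqrt{\frac{kd\log n+\log|\mathcal H|}n}\right).\tag{15}$$

**Part (a).** Let $\mathcal H$ contain all sets of pairs, so that $\log|\mathcal H|\le k^2=o(n)$. Then (15) gives $\sum_{j<\ell}|(\hat P_n-\mathbb P)(A_{j\ell})|\to0$. By Theorem 2, for each $\epsilon>0$ there is $c>0$ such that, with probability tending to one, $\mathbb P(A_{j\ell})\ge c/k^2$ for a fraction at least $1-\epsilon$ of the pairs. Since $\hat S^{VD}_{j\ell}/S^{VD}_{j\ell}=\hat P_n(A_{j\ell})/\mathbb P(A_{j\ell})$, Markov's inequality proves the claim.

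**Part (b).** Pass to a subsequence with $n/k^2\to\kappa\in[0,\infty)$. The count $n\hat P_n(A_{j\ell})$ is an integer, so the relative error is at least
$$\operatorname{dist}\big(n\mathbb P(A_{j\ell}),\mathbb Z\big)\big/\big(n\mathbb P(A_{j\ell})\big).$$
For a uniformly chosen pair, $n\mathbb P(A_{j\ell})$ converges in law to $2\kappa K(\alpha,\alpha')$, with $\alpha,\alpha'$ independent draws from $G_0$.

If $\kappa=0$, the lower bound equals $1$ for all but a vanishing fraction of the pairs. Suppose $\kappa>0$. By (2), $K$ is strictly decreasing in $\|a-a'\|$ at each fixed midpoint, so its level sets are Lebesgue null. Hence $K(\alpha,\alpha')$ has no atoms, and the lower bound converges in law to a strictly positive variable. Both cases give (b).

**Part (c).** Apply (15) to the family of at most $2^k$ cuts. This lets us replace $\hat P_n$ by $\mathbb P$. By (12) and Lemma 4(i), letting $R\to\infty$, the sum converges to
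$$2\int_\Omega\int_{\Omega^c}K\,dG_0\,dG_0=2\,\mathbb E\big[\eta(Y)(1-\eta(Y))\big].\qquad∎$$
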